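\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\vp}{{\mathbf p}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On uniform in time truncations for an inhomogeneous $M_t|M_t|S$ queue with arbitrary catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We consider the $M_t|M_t|S$ queue, started empty, with arbitrary locally integrable arrival, service and state-dependent catastrophe rates. We truncate it by sending every overflow to the empty state. The truncations converge uniformly in time if and only if the queue length is tight, and their means do so if and only if it is uniformly integrable. In the tight case the total variation error at level $N$ lies between $\eps_N$ and $(3+o(1))\eps_{\lfloor N/2\rfloor}$, where $\eps_n$ is the supremum over time of the probability of more than $n$ customers. The same tails bound the time needed to reach the limiting regime. The usual truncation by blocking can fail even when the tails are geometric.

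\section{Introduction}

In practice the limiting characteristics of a queue with time-varying rates are found by solving a finite part of the forward Kolmogorov system over a long time interval. This is justified only if the truncation error does not accumulate. Rates of convergence for such models were estimated by the logarithmic norm method in \cite{z95,gz04}, and truncations were analysed in \cite{z06}. Truncation bounds that are uniform in time were found for birth and death processes in \cite{zsks14}.

Zeifman, Korotysheva and Korolev \cite{zkk14} treated the $M_t|M_t|S$ queue whose catastrophe rate $\xi_k(t)$ depends on the queue length $k$. They noted that their method gives no uniform bound for this model, and their estimates grow linearly in $t$. Uniform bounds for further classes of chains appeared in \cite{zkks17,z16,srzk21}. The closest of these results is Theorem 3 of \cite{z16}. It allows state-dependent catastrophes, provided that $\inf_k\xi_k(t)$ is positive on average and a second contraction estimate holds in a weighted norm. All these uniform bounds rest on bounded intensities and exponential weak ergodicity. They do not tell for which queues a uniform approximation exists, or how large its error really is.

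More is known for homogeneous chains. If every jump out of the truncation set is redirected to one fixed state, then the stationary laws of the truncations of a positive recurrent chain converge \cite{wolf}. Other rules may fail \cite{gs87,igl22}. Error bounds for stationary laws are given, for example, in \cite{mas16,gz25a}, and the passage from stationary laws to approximation at all times is studied in \cite{gz25b}. With arbitrary time-dependent rates there is no stationary law to work with.

Here we answer both questions for the model of \cite{zkk14}, assuming only that the rates are locally integrable. We first fix the notation.

Let $X(t)$, $t\ge0$, be a Markov chain on $\{0,1,\dots\}$ with intensities $q_{ij}(t)$ and transition probabilities $p_{ij}(s,t)$. All chains below are non-explosive, and each function $q_i=\sum_{j\ne i}q_{ij}$ is locally integrable. Unless stated otherwise, $X(0)=0$. We write $\vu(s,t)$ for the law of $X(t)$ given $X(s)=0$, and $\vp(t)=\vu(0,t)=(p_0(t),p_1(t),\dots)^T$. The $l_1$-norm is $\|\cdot\|$, and $\ve_0$ is the unit mass at $0$. Put
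$$
\eps_n=\sup_{t\ge0}\Pr\{X(t)>n\},\qquad
\bar\eps_n=\sup_{t\ge0}E\{X(t);\,X(t)>n\},\qquad
c=\inf_{t\ge0}p_0(t).
$$
The chain is {\it tight} if $\eps_n\to0$, and {\it uniformly integrable} if $\bar\eps_n\to0$. It is {\it weakly ergodic} if the $l_1$-distance between its laws at time $t$ under any two initial distributions tends to zero.

For $N\ge1$ the {\it truncated chain} $X_N$ on $\{0,\dots,N\}$ is obtained by redirecting to $0$ every jump to a state above $N$. It also starts from $0$. Let $\vp^N(t)$ be its law, and put
$$
\Delta_N=\frac12\sup_{t\ge0}\|\vp(t)-\vp^N(t)\|,\qquad
\bar\Delta_N=\sup_{t\ge0}|EX(t)-EX_N(t)|.
$$
Every approximation by laws on $\{0,\dots,N\}$ has uniform total variation error at least $\eps_N$. In particular, $\Delta_N\ge\eps_N$.

By {\it the queue} we mean the chain with arrival rate $\lambda(t)$, service rate $m_k\mu(t)$ in state $k$, where $m_k=\min(k,S)$ and $S<\infty$, and catastrophes $k\to0$ at rate $\xi_k(t)$. The functions $\lambda,\mu,\xi_1,\xi_2,\dots$ are nonnegative and locally integrable, and otherwise arbitrary. Put
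$$
\Theta(s,t)=\int_s^t(\lambda(r)+S\mu(r))\,dr,\qquad
B_{n,N}=\frac{N+1}{N-n+1},\quad 0\le n\le N.
$$

Our main result (Theorems \ref{t3} and \ref{t4}) is that every tight queue satisfies
\begin{equation}\label{main}
\eps_N\le\Delta_N\le(1+o(1))\min_{0\le n\le N}(B_{n,N}+1)\,\eps_n,\qquad N\to\infty.
\end{equation}
Thus tightness, which is clearly necessary for uniform approximation, is also sufficient. Moreover, for large $n$ the error of $X_{2n}$ is at most about three times the least error attainable on $\{0,\dots,n\}$ by any method. The factor $B_{n,N}$ is familiar from the de la Vall\'ee Poussin sums of approximation theory. The term $o(1)$ depends on the queue. A version valid for all $N$ has a large constant depending only on $S$ and on a bound for the median of $X(t)$.

Section 2 contains an explicit bound for general chains. Section 3 contains the main estimate for the queue. In Section 4 we bound the rate of convergence to the limiting regime in terms of $\eps_n$. Section 5 treats truncations, including the blocking rule used in \cite{zkk14}. The examples in Section 6 show that the factor in (\ref{main}) is best possible for $n=N$ and that blocking can fail.

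\section{General bounds}

In this section $X$ is a general chain. Let $H_N(t)$ be the event that, at time $t$, the chain has exceeded $N$ since its last visit to $0$. Put
$$
\delta_N=\sup_{t\ge0}\Pr H_N(t).
$$
Let $\vg(r,t)$ be the vector with coordinates
$$
g_k(r,t)=\sum_{j\ge1}q_{0j}(r)\Pr\{X(t)=k,\ X\ne0\mbox{ on }[r,t]\mid X(r)=j\}.
$$
Write $\vg=\vg^-+\vg^+$, where $\vg^+$ is the contribution of the paths that exceed $N$ during $[r,t]$. Decomposition by the last exit from $0$ gives
\begin{equation}\label{last}
\vu(s,t)=p_{00}(s,t)\ve_0+\int_s^tp_{00}(s,r)\vg(r,t)\,dr,
\end{equation}
and likewise $\Pr H_N(t)=\int_0^tp_0(r)\|\vg^+(r,t)\|\,dr$.

The next lemma takes the place of exponential ergodicity. The idea of bounding the variation of transition probabilities by means of two independent copies goes back to Pitman \cite{pit74} in the homogeneous case. For couplings of inhomogeneous chains see also \cite{gol15,gk16}.

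\begin{lemma}\label{l1}
Let $c>0$, and let $X'$ be an independent copy of $X$. For $s\le t$,
\begin{equation}\label{var}
V(s,t):=\int_0^s\|\partial_r\vu(r,t)\|\,dr\le c^{-2}\Pr\{(X,X')\ne(0,0)\mbox{ on }[s,t]\}.
\end{equation}
In particular, $V(t,t)\le c^{-2}-1$.
\end{lemma}

{\bf Proof.} Let $\vu_j(r,t)$ be the law of $X(t)$ given $X(r)=j$. Decomposition by the first jump shows that $\vu(r,t)$ is absolutely continuous in $r$, with
$$
\partial_r\vu(r,t)=\sum_{j\ge1}q_{0j}(r)\bigl(\vu(r,t)-\vu_j(r,t)\bigr).
$$
Let $h_j(r,t)$ be the probability that the pair $(X,X')$, started from $(j,0)$ at time $r$, avoids $(0,0)$ up to time $t$. The coupling inequality gives $\|\vu-\vu_j\|\le2h_j$. By the last exit of the pair from $(0,0)$, the probability in (\ref{var}) equals
$$
\int_0^sp_0(r)^2\sum_{j\ge1}2q_{0j}(r)h_j(r,t)\,dr,
$$
which is at least $c^2V(s,t)$. For $s=t$ this probability is $1-p_0(t)^2\le1-c^2$. \hfill$\Box$

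\begin{theorem}\label{t1}
Let $c>0$, and put $\eta_N=c^{-4}\delta_N$. Then for all $N\ge1$, $n,k\ge0$ and $t\ge0$,
\begin{equation}\label{gen}
\Delta_N\le c^{-3}\delta_N,\qquad
\bar\Delta_N\le(1+c^{-4})(n\delta_N+\bar\eps_n),
\end{equation}
\begin{equation}\label{dom}
p^N_k(t)\le(1+\eta_N)p_k(t).
\end{equation}
Further, let $\tilde X$ be any chain with $\tilde X(0)=0$ and with the same intensities $q_{ij}(t)$ as $X$ for $i\le N$. Then its law $\tilde\vp(t)$ and the corresponding quantity $\tilde\delta_N$ satisfy
\begin{equation}\label{two}
\frac12\|\vp(t)-\tilde\vp(t)\|\le c^{-3}(\delta_N+\tilde\delta_N).
\end{equation}
\end{theorem}

{\bf Proof.} Let $\vy(t)$ be either $\vp^N(t)$ or $\tilde\vp(t)$, and let $v(t)$ be its coordinate at $0$. Both chains have the same $\vg^-$ as $X$. Hence
$$
\vy(t)=v(t)\ve_0+\int_0^tv(r)\bigl(\vg^-(r,t)+\tilde\vg^+(r,t)\bigr)\,dr,
$$
where for $X_N$ we put $\tilde\vg^+=0$ and $\tilde\delta_N=0$. Define
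$$
({\cal G}f)(t)=f(t)\ve_0+\int_0^tf(r)\vg(r,t)\,dr,\qquad
\vb(t)=\int_0^tv(r)(\vg^+-\tilde\vg^+)(r,t)\,dr.
$$
Then $\vp-\vy=\vb-{\cal G}(v-p_0)$. Since $v\le p_0/c$, we have $\|\vb(t)\|\le\delta_N/c+\tilde\delta_N$.

Let $b(t)$ be the sum of the coordinates of $\vb(t)$. An excursion from $0$ contributes to $\vg^+$ from its first passage above $N$ until its end, and the laws of jump times have no atoms. So $b$ is a difference of continuous nondecreasing functions, and $b(0)=0$.

The coordinates of $\vp-\vy$ sum to zero. Therefore $f=v-p_0$ solves
\begin{equation}\label{volt}
f(t)+\int_0^tf(r)\|\vg(r,t)\|\,dr=b(t).
\end{equation}
As $\|\vg(r,t)\|\le q_0(r)$, Gronwall's lemma shows that (\ref{volt}) has only one locally bounded solution. Now take $f(t)=\int_0^tp_{00}(s,t)\,db(s)$. By (\ref{last}) and Fubini's theorem, $({\cal G}f)(t)=\int_0^t\vu(s,t)\,db(s)$. The coordinates of this vector sum to $b(t)$, so this $f$ also solves (\ref{volt}). We conclude that
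\begin{equation}\label{id}
\vp(t)-\vy(t)=\vb(t)-J_t(b),
\end{equation}
where, for a continuous function $f$ of bounded variation,
\begin{equation}\label{J}
J_t(f)=f(0)\vu(0,t)+\int_0^t\vu(s,t)\,df(s)=f(t)\ve_0-\int_0^tf(s)\,\partial_s\vu(s,t)\,ds.
\end{equation}
Lemma \ref{l1} gives $\|J_t(b)\|\le c^{-2}\sup|b|$. This proves (\ref{two}) and the first bound in (\ref{gen}).

For $X_N$ the coordinate of (\ref{id}) at $0$ gives $|v-p_0|\le c^{-3}\delta_N\le\eta_Np_0$. Comparing the last exit decompositions of $\vp$ and $\vp^N$, we obtain (\ref{dom}) and
$$
|p_k(t)-p_k^N(t)|\le\eta_Np_k(t)+\Pr\{X(t)=k,\ H_N(t)\}.
$$
Multiply by $k$ and sum. The result is at most $\eta_N(n+\bar\eps_n)+n\delta_N+\bar\eps_n$. Since $\delta_N\le1$, the second bound in (\ref{gen}) follows. \hfill$\Box$

\smallskip

This already gives a criterion for a wide class of chains with arbitrary jumps.

\begin{corollary}\label{c1}
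Suppose that $q_i(t)\le L$ for all $i,t$, and that for each $i$ there is $T_i$ with $\inf_sp_{i0}(s,s+T_i)>0$. Then $\Delta_N\to0$ if and only if $X$ is tight.
\end{corollary}

{\bf Proof.} Only sufficiency needs proof. For each $K$ there are $T,\kappa>0$ such that, from any state $i\le K$ at any moment, the chain visits $0$ within time $T$ with probability at least $\kappa$. Taking $K$ with $\eps_K\le1/2$, we get $c\ge\kappa e^{-LT}/2$.

Now let $K$ be arbitrary, and let $a_j$ be the probability that $X$ avoids $0$ on $[s,s+jT]$. Then $a_{j+1}\le a_j-\kappa(a_j-\eps_K)$, so $a_j\le\eps_K+(1-\kappa)^j$. If the chain exceeds $N$ at some moment of $[t-jT,t]$, it stays in that state until $t$ with probability at least $e^{-LjT}$. Hence
$$
\delta_N\le\eps_K+(1-\kappa)^j+e^{LjT}\eps_N.
$$
Let $N$, then $j$, then $K$ tend to infinity, and apply (\ref{gen}). \hfill$\Box$

\section{Busy period bounds}

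From now on $X$ is the queue. We have to estimate $c$ and $\delta_N$ by the tails alone.

We use the following construction. Arrivals and {\it service signals} form independent Poisson processes with rates $\lambda(t)$ and $S\mu(t)$. Each signal has an independent mark, uniform on $\{1,\dots,S\}$. A signal removes a customer if its mark does not exceed the queue length, and otherwise it is {\it wasted}. Catastrophes in each state come from separate independent Poisson processes. Between catastrophes, $X$ therefore moves as the queue without catastrophes.

Let $W(t)$ be the number of arrivals minus the number of signals up to time $t$. The atoms of a Poisson law with mean $\theta$ do not exceed $(2\theta)^{-1/2}$, and one of the two counts on $(s,t]$ has mean at least $\Theta(s,t)/2$. Thus
\begin{equation}\label{atom}
\max_y\Pr\{W(t)-W(s)=y\}\le\Theta(s,t)^{-1/2}.
\end{equation}

\begin{lemma}\label{l2}
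If $\eps_K\le1/2$, then $c$ is bounded below by a positive number depending only on $S$ and $K$.
\end{lemma}

{\bf Proof.} Put $\ell=2K+8$. If $\int_0^t\lambda\le\ell$, then $p_0(t)\ge e^{-\ell}$. Otherwise choose $s$ with $\int_s^t\lambda=\ell$. After a visit to $0$ during $[s,t]$, the queue stays empty until $t$ with probability at least $e^{-\ell}$. It remains to bound the probability of such a visit from below.

Suppose that $\int_s^tS\mu>1$. A visit occurs if $X(s)\le K$, there are no arrivals, and there are at least $K$ signals with mark $1$. These three events are independent, and their probabilities are bounded below in terms of $S$ and $K$.

Suppose that $\int_s^tS\mu\le1$. By Chebyshev's inequality,
$$
\Pr\{W(t)-W(s)\le K\}\le\frac{2K+9}{(K+7)^2}<\frac14.
$$
In the absence of catastrophes, $X(t)\ge W(t)-W(s)$. Since $\eps_K\le1/2$, a catastrophe occurs with probability at least $1/4$. \hfill$\Box$

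\smallskip

The next lemma says that only a bounded amount of service capacity is wasted in one busy period, however the rates oscillate.

\begin{lemma}\label{l3}
There is $a\in(0,1]$, depending only on $S$, with the following property. For the queue without catastrophes, started at any time $s$ from any state $i\ge1$, and for all $G,N\ge1$ and $t\ge s$,
\begin{equation}\label{waste}
\Pr\{\mbox{at least $G$ signals are wasted before the first visit to }0\}\le2e^{-aG},
\end{equation}
\begin{equation}\label{strip}
\Pr\{1\le X\le N\mbox{ on }[s,t]\}\le2e^{-a\Theta(s,t)/N^2}.
\end{equation}
\end{lemma}

{\bf Proof.} We first bound the expected number of signals wasted before the visit to $0$. Nothing is wasted in the states $k\ge S$. By the strong Markov property we may therefore assume that $S\ge2$ and $i<S$.

Let $x_k(t)$ be the probability of being in state $k$ at time $t$ without having visited $0$. Then $x_0=0$,
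$$
x_k'=\lambda(x_{k-1}-x_k)+\mu(m_{k+1}x_{k+1}-m_kx_k),\quad k\ge1,\qquad\int_s^\infty\mu x_1\,dt\le1.
$$
The expectation in question equals $\int_s^\infty\mu\sum_{k<S}(S-k)x_k\,dt$. So we need to compare $x_k$ with $x_1$.

Put $\theta=1/(40S^3)$, $z=2S/\theta$, and
$$
\hat R(t)=S+\int_s^t\Bigl(5S\theta\lambda-\frac{\mu}{2\theta}\Bigr)dr,\qquad
R(t)=\hat R(t)-\min\Bigl(0,\min_{[s,t]}\hat R\Bigr).
$$
The function $R$ is nonnegative and absolutely continuous. Almost everywhere we have $R'\ge\hat R'$, with $R'=\hat R'$ on $\{R>0\}$ and $R'=0$ on $\{R=0\}$. For $k\ge0$ define
$$
\phi_k=e^{-(k-R)^+/S},\quad\sigma_k=\theta(1-\phi_k),\quad\rho_k=m_{k+1}\sigma_k,\quad y_k=x_k-\rho_kx_{k+1}.
$$
Note that $\rho_0=y_0=0$. We claim that
\begin{equation}\label{cone}
y_k(t)\ge0,\qquad k\ge1,\quad t\ge s.
\end{equation}
This holds at $t=s$, because $\rho_k(s)=0$ for $k\le S$. Let $\omega_k=\sigma_k/\sigma_{k+1}\in[0,1]$, with $\omega_k=0$ when $\sigma_k=0$. Differentiate $y_k$ and use $m_{k+2}\rho_k=m_{k+1}\omega_k\rho_{k+1}$. This gives
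\begin{equation}\label{ysys}
y_k'=\lambda y_{k-1}-\bigl(\lambda(1+\rho_k-\rho_{k-1})+\mu m_k\bigr)y_k+\mu m_{k+1}\omega_ky_{k+1}+m_{k+1}h_kx_{k+1},
\end{equation}
where
$$
h_k=\mu(1-\omega_k)+\mu\sigma_k(m_{k+1}-m_k)-\lambda\sigma_k(\rho_k-\rho_{k-1})-\sigma_k'.
$$
On the set $\{R\ge k\}$ we have $\sigma_k=\sigma_k'=0$ almost everywhere, so $h_k\ge0$. On the set $\{R<k\}$ we have
\begin{align*}
1-\omega_k&\ge\phi_k(1-e^{-1/S})\ge\frac{\phi_k}{2S},\\
\rho_k-\rho_{k-1}&\le S\theta\phi_k(e^{1/S}-1)+\theta\,{\bf 1}_{\{k<S\}}\le5\theta\phi_k,\\
-\sigma_k'&=\frac{\theta\phi_kR'}{S}\ge\phi_k\Bigl(5\theta^2\lambda-\frac{\mu}{2S}\Bigr).
\end{align*}
The second line uses $\phi_k\ge e^{-1}$ for $k<S$. As $\sigma_k\le\theta$, again $h_k\ge0$. Thus (\ref{ysys}) is a linear equation in $l_1$ whose matrix has locally integrable norm and nonnegative off-diagonal entries, and whose free term is nonnegative. Such an equation preserves nonnegativity, which proves (\ref{cone}).

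Put $F=\sum_{k\ge1}z^{1-k}x_k$. The equations for $x_k$ give
$$
F'\le\bigl(-\lambda(1-1/z)+S\mu(z-1)\bigr)F\le(-\lambda/2+Sz\mu-\mu)F.
$$
On $\{R>0\}$ we have $4S^2R'=\lambda/2-Sz\mu$. On $\{R=0\}$ we have $\rho_k\ge\theta/S=2/z$ for all $k\ge1$, so (\ref{cone}) gives $F\le2x_1$. In both cases
$$
\bigl(Fe^{4S^2R}\bigr)'\le-\mu F+2Sz\mu x_1
$$
almost everywhere. Hence $\int_s^\infty\mu F\,dt\le e^{4S^3}+2Sz$. The expected number of wasted signals is therefore at most $A=Sz^S(e^{4S^3}+2Sz)$.

By Markov's inequality, $\lceil2A\rceil$ signals are wasted before the visit to $0$ with probability at most $1/2$. This holds for every initial time and every initial state $i\ge1$. The strong Markov property now gives (\ref{waste}).

Choose $G_0$, depending only on $S$, for which the probability in (\ref{waste}) is at most $1/4$. If the queue stays in $[1,N]$ on a time interval and wastes fewer than $G_0$ signals, then $W$ changes by at most $N+G_0$. By (\ref{atom}), this has probability at most $1/4$ if the interval has $\Theta=16(2N+2G_0+1)^2$. So the queue stays in $[1,N]$ on such an interval with probability at most $1/2$. Iterating, and decreasing $a$, we obtain (\ref{strip}). \hfill$\Box$

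\smallskip

We come to the main estimate. It bounds the probability of $H_N(t)$, which depends on the whole current busy period, by one-dimensional distributions.

\begin{lemma}\label{l4}
There is $C_0$, depending only on $S$, such that for all $N\ge1$ and $0\le n\le N$,
\begin{equation}\label{key}
\delta_N\le\Bigl(1+\frac{C_0\log(2N)}{N}\Bigr)(B_{n,N}+1)\,\eps_n.
\end{equation}
\end{lemma}

{\bf Proof.} On $H_N(t)$, let $I(t)$ be the number of signals wasted since the queue was last above $N$, with $I(t)=0$ if $X(t)>N$. Put $Y(t)=X(t)-I(t)$ and
$$
w_y(t)=\Pr\{H_N(t),\ Y(t)=y\},\qquad y\in\mathbb Z.
$$
Let $y\le N$. The event defining $w_y$ can be entered only by an arrival from the event defining $w_{y-1}$, or by a signal from the event defining $w_{y+1}$. It is left at every arrival, at every signal (wasted or not), and at every catastrophe. Hence
\begin{equation}\label{sub}
w_y'\le\lambda(w_{y-1}-w_y)+S\mu(w_{y+1}-w_y),\qquad w_y(0)=0,\qquad y\le N.
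\end{equation}

Put $l=N-n+1$ and $Q_j=w_j+\dots+w_{j+l-1}$. The coefficients in (\ref{sub}) do not depend on $y$, so the sums $Q_j$ satisfy the same inequality for $j\le n$. Since $Y\le X$, we also have $Q_{n+1}\le\eps_n$. Consequently $M(t)=\sup_{j\le n}(Q_j(t)-\eps_n)^+$ satisfies $M(t)\le\int_0^t(\lambda+S\mu)M\,dr$. By Gronwall's lemma $M=0$, that is,
\begin{equation}\label{win}
Q_j(t)\le\eps_n,\qquad j\le n,\quad t\ge0.
\end{equation}

Let $G\ge1$ be an integer. If $H_N(t)$ occurs and $I(t)<G$, then $Y(t)\ge2-G$. The values $Y(t)>n$ have total probability at most $\eps_n$. The remaining $n+G-1$ values are covered by $\lceil(n+G-1)/l\rceil$ of the sums (\ref{win}). Therefore
$$
\Pr\{H_N(t),\ I(t)<G\}\le\Bigl\lceil\frac{N+G}{l}\Bigr\rceil\eps_n.
$$

If $H_N(t)$ occurs and $I(t)\ge G$, consider the last jump from $N+1$ to $N$, at time $r$ say. Such jumps have intensity at most $S\mu(r)\eps_N$. After this jump the queue has no catastrophe, stays in $[1,N]$, and wastes at least $G$ signals. The geometric mean of the bounds (\ref{waste}) and (\ref{strip}) gives
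\begin{align*}
\Pr\{H_N(t),\ I(t)\ge G\}&\le2\eps_Ne^{-aG/2}\int_0^tS\mu(r)e^{-a\Theta(r,t)/(2N^2)}\,dr\\
&\le4a^{-1}N^2e^{-aG/2}\eps_N.
\end{align*}
For $G=\lceil2a^{-1}\log(4N^3/a)\rceil$ this is at most $\eps_n/N$. Adding the two estimates, we get $\delta_N\le(1+G/N)(B_{n,N}+1)\eps_n$. \hfill$\Box$

\section{Ergodicity bounds}

In this section and the next, $C$ denotes constants depending only on $S$ and $K$. The following theorem tells how many states, and how long a run, suffice to compute $\vp(t)$.

\begin{theorem}\label{t2}
Let $\eps_K\le1/2$, $n\ge1$ and $s\le t$. Let $\vy$ be either $\vu(s,t)$ or the law of $X_{2n}(t)$ under an arbitrary initial distribution at time $s$. Then
\begin{equation}\label{erg}
\|\vp(t)-\vy\|\le C\Bigl(\eps_n+\exp\Bigl(-\frac{\Theta(s,t)}{Cn^2}\Bigr)\Bigr).
\end{equation}
If the queue is tight and $\Theta(0,\infty)=\infty$, then it is weakly ergodic, so $\vp(t)$ is its limiting regime.
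\end{theorem}

{\bf Proof.} By Lemma \ref{l2}, $c\ge1/C$. Put $N=2n$. We first show that $X$ and $X_N$, started from $0$ at any moment, are at $0$ at any later moment with probability at least $c_1=e^{-1/c}$. For homogeneous regenerative processes, bounds of this kind go back to Bloomfield \cite{blo71}.

Take a Poisson process with rate $\lambda$, and attach to each point $r$ an independent busy period starting at time $r$. The queue is obtained by running the attached busy period whenever a point finds the system empty. The chain $X_N$ is obtained in the same way, with each busy period stopped when it exceeds $N$. The number of points whose busy period covers $t$ is Poisson with mean $\int_0^t\|\vg(r,t)\|\,dr$. By (\ref{last}) this mean is at most $1/c$. If there is no such point, both chains are at $0$ at time $t$. This proves the claim.

Consider a time interval with $\Theta=a^{-1}N^2\log4$. By (\ref{strip}), $X_N$ visits $0$ during it with probability at least $1/2$, whatever its initial state. So $X_N$ is at $0$ at the end of the interval with probability at least $c_1/2$. By Doeblin's argument, any two laws of $X_N$ at time $s$ lead to laws at time $t$ at distance at most $C\exp(-\Theta(s,t)/(Cn^2))$.

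Theorem \ref{t1} and Lemma \ref{l4} give $\Delta_{2n}\le C\eps_n$. They also apply to the queue started empty at time $s$. Indeed, its probability of being empty is at least $c_1$, and its tails are at most $\eps_n/c$, because $c\,\vu(s,t)\le\vp(t)$ coordinatewise. The triangle inequality now gives (\ref{erg}) in both cases.

Finally, let the queue be tight and $\Theta(0,\infty)=\infty$. If $\lambda=0$ almost everywhere, the queue empties from every state and there is nothing to prove. Otherwise choose $s$ with $\int_0^s\lambda>0$. Then $p_k(s)>0$ for all $k$. For every $N$,
$$
\Pr\{X\ne0\mbox{ on }[s,t]\}\le\delta_N+2e^{-a\Theta(s,t)/N^2},
$$
and $\delta_N\to0$ by (\ref{key}) with $n=\lfloor N/2\rfloor$. Hence the queue reaches $0$ almost surely from every state at time $s$. By (\ref{erg}), $\|\vu(r,t)-\vp(t)\|\to0$ as $t\to\infty$ for each $r$. The strong Markov property and dominated convergence give weak ergodicity. \hfill$\Box$

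\section{Truncations}

\begin{theorem}\label{t3}
For the queue with arbitrary locally integrable rates, $\Delta_N\to0$ if and only if it is tight, and $\bar\Delta_N\to0$ if and only if it is uniformly integrable. If $\eps_K\le1/2$, then for all $N\ge1$ and $0\le n\le N$,
\begin{equation}\label{tr}
\eps_N\le\Delta_N\le CB_{n,N}\,\eps_n,\qquad\bar\Delta_N\le CB_{n,N}\,\bar\eps_n.
\end{equation}
\end{theorem}

{\bf Proof.} The bounds (\ref{tr}) follow from Theorem \ref{t1}, Lemmas \ref{l2} and \ref{l4}, and the inequality $n\eps_n\le\bar\eps_n$. For $n=\lfloor N/2\rfloor$ we have $B_{n,N}<2$, so both conditions are sufficient. Tightness is necessary because $\Delta_N\ge\eps_N$.

Suppose that $\bar\Delta_N\to0$. Since $X_N\le N$, we have $\bar\eps_0<\infty$. So the queue is tight and $\eta_N\to0$. By (\ref{dom}),
$$
EX_N(t)\le E\{X(t);\,X(t)\le N\}+\eta_N\bar\eps_0.
$$
Therefore $\bar\eps_N\le\bar\Delta_N+\eta_N\bar\eps_0\to0$. \hfill$\Box$

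\smallskip

For large $N$ the dependence of the constant on the model disappears.

\begin{theorem}\label{t4}
Let the queue be tight. Then, as $N\to\infty$, uniformly in $0\le n\le N$,
\begin{equation}\label{asym}
\Delta_N\le(1+o(1))(B_{n,N}+1)\,\eps_n.
\end{equation}
In particular, $\Delta_N\le(3+o(1))\eps_{\lfloor N/2\rfloor}$ and $\Delta_N\le(1+o(1))N\eps_N$.
\end{theorem}

{\bf Proof.} Put $D=(B_{n,N}+1)\eps_n$. We use the identity (\ref{id}) for $X_N$, where now $b(t)=\|\vb(t)\|$. By (\ref{dom}) and (\ref{key}),
\begin{equation}\label{beta}
\beta:=\sup_tb(t)\le(1+\eta_N)\delta_N\le(1+o(1))D.
\end{equation}
We show that only the recent past matters in $J_t(b)$, and that $b$ is almost nonincreasing there.

{\it Step 1.} There is a function $\psi(T)\to0$, $T\to\infty$, such that $V(s,t)\le\psi(T)$ whenever $\Theta(s,t)=T$.

Fix $j$, and choose $t_1<\dots<t_j$ in $[s,t]$ with $\Theta(t_i,t_{i+1})=T/j$. Each event $\{X(t_i)=X'(t_i)=0\}$ has probability at least $c^2$. For $i<k$ the covariance of two such events is
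$$
p_0(t_i)^2\bigl(p_{00}(t_i,t_k)^2-p_0(t_k)^2\bigr).
$$
By (\ref{erg}) it tends to zero as $T\to\infty$, uniformly in $s$. Chebyshev's inequality bounds the probability that none of the events occurs by $c^{-4}(1/j+o(1))$. As $j$ is arbitrary, the claim follows from (\ref{var}).

{\it Step 2.} For each fixed $T$,
\begin{equation}\label{zeta}
\zeta:=\sup\{b(r')-b(r):\ r\le r',\ \Theta(r,r')\le T\}=o(D).
\end{equation}

An increase of $b$ is due only to busy periods that first exceed $N$ during $(r,r']$ and are unfinished at $r'$. Since $v\le p_0/c$, we have $b(r')-b(r)\le P/c$. Here $P$ is the probability that $X$ jumps from $N$ to $N+1$ during $(r,r']$ and then avoids $0$ until $r'$. On this event either $X(r')>N$, or there is a jump from $N+1$ to $N$ in $(r,r']$. Counting downward jumps and upward jumps respectively, we get
$$
P\le(1+T)\eps_N,\qquad P\le T\sup_tp_N(t).
$$
If $N-n<\sqrt N$, then $B_{n,N}\ge\sqrt N/2$, and the first bound gives (\ref{zeta}).

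Let $N-n\ge\sqrt N$. Put $k=\max(n+1,S)$ and $L=N^{1/5}$. For large $N$ we have $N-k-1\ge\sqrt N/2$. Given $t$, choose $s$ with $\Theta(s,t)=L$, or take $s=0$ if $\Theta(0,t)<L$. If $X(t)=N$, there are two possibilities.

The first is that $X>k$ on all of $[s,t]$. This excludes $s=0$ and implies $X(t)-X(s)=W(t)-W(s)$. By (\ref{atom}), its probability is at most $\eps_nL^{-1/2}$.

The second is that a jump from $k$ to $k+1$ occurs in $(s,t]$ and is followed by at least $N-k-1$ arrivals up to time $t$. The expected number of jumps from $k$ to $k+1$ is at most $L\eps_n$. By Markov's inequality, the second possibility has probability at most $L^2\eps_n/(N-k-1)$.

Thus $p_N(t)\le3N^{-1/10}\eps_n$, and the second bound for $P$ gives (\ref{zeta}).

{\it Step 3.} Given $t$, choose $s$ with $\Theta(s,t)=T$, or take $s=0$ if $\Theta(0,t)<T$. Put $f(r)=b(s)$ for $r\le s$, and $f(r)=\min_{[s,r]}b$ for $s\le r\le t$. Then $|b-f|\le\beta$ on $[0,s]$ and $0\le b-f\le\zeta$ on $[s,t]$. Since $f$ is nonincreasing, the first expression in (\ref{J}) gives
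$$
\|J_t(f)\|\le2f(0)-f(t)\le2\beta-b(t)+\zeta.
$$
The second expression gives $\|J_t(b-f)\|\le c^{-2}\zeta+\beta\psi(T)$. By (\ref{id}),
$$
2\Delta_N\le(2+\psi(T))\beta+(1+c^{-2})\zeta.
$$
Now use (\ref{beta}) and (\ref{zeta}), letting first $N$ and then $T$ tend to infinity. \hfill$\Box$

\smallskip

Next consider the {\it blocking} truncation $X_N^*$, in which an arrival that finds $N$ customers is lost. Let $\Delta_N^*$ be its uniform total variation error, and put $\eps^*_{n,N}=\sup_t\Pr\{X^*_N(t)>n\}$.

\begin{corollary}\label{c2}
Let $\eps_K\le1/2$. For $N\ge2$ and $0\le n<N$,
\begin{equation}\label{bl}
\Delta_N^*\le CB_{n,N-1}(\eps_n+\eps^*_{n,N}).
\end{equation}
For a tight queue, $\Delta_N^*\to0$ if and only if $\eps^*_{\lfloor N/2\rfloor,N}\to0$.
\end{corollary}

{\bf Proof.} The chains $X$ and $X_N^*$ have the same intensities out of the states $0,\dots,N-1$. The proof of Lemma \ref{l4} at level $N-1$ does not use the arrival rate in state $N$, so it applies to $X_N^*$ as well. Now (\ref{two}) gives (\ref{bl}), and hence sufficiency. Necessity follows from $\eps^*_{n,N}\le\eps_n+\Delta^*_N$. \hfill$\Box$

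\begin{corollary}\label{c3}
Let $\mu$ and $\xi_*=\inf_k\xi_k$ be bounded, let $d>1$, and put $\alpha=\xi_*+(1-1/d)(S\mu-d\lambda)$. Suppose that $\exp(-\int_s^t\alpha)\le Me^{-a_0(t-s)}$ for some $M,a_0>0$ and all $s\le t$. Then both $\Delta_N$ and $\Delta_N^*$ are $O(Nd^{-N})$.
\end{corollary}

{\bf Proof.} For both $X$ and $X_N^*$, the generator applied to the function $d^k$ is at most $-\alpha d^k+\xi_*+S\mu d^S$. Hence $Ed^{X(t)}$ and $Ed^{X^*_N(t)}$ are bounded uniformly in $t$ and $N$. Apply (\ref{tr}) with $n=N$ and (\ref{bl}) with $n=N-1$. \hfill$\Box$

\begin{remark}
Corollary \ref{c3} covers both the large catastrophe rates and the large service rates of Corollaries 2 and 3 in \cite{zkk14}. The bounds obtained there are of order $t\,d^{-N}$.
\end{remark}

\section{Examples}

{\bf 1. The factor $N$ is needed.} Let $S=1$, $\lambda=\rho\in(0,1)$, $\mu=1$ and $\xi_k=0$. The stationary law is $\pi_k=(1-\rho)\rho^k$, and $\eps_N=\rho^{N+1}$. The balance equations show that $X_N$ has the stationary law
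$$
\nu_k=\frac{\pi_k-\pi_{N+1}}{1-\rho^{N+1}-(N+1)\pi_{N+1}},\qquad0\le k\le N.
$$
Summing $\pi_k-\nu_k$ over $\sqrt N\le k\le N$, we find
$$
\Delta_N\ge\frac12\|\pi-\nu\|\ge(1-\rho+o(1))N\eps_N.
$$
Since $\rho$ may be arbitrarily small, the constant $1$ in the last bound of Theorem \ref{t4} is best possible.

Up to a factor $2$, this loss is shared by every method that uses only the rates in the states $0,\dots,N$. Indeed, such a method cannot tell this queue from the one with a large constant $\xi_{N+1}$. The tails of the latter queue are no larger, and its stationary law tends to $\nu$ as $\xi_{N+1}\to\infty$.

\medskip

{\bf 2. Blocking can fail.} Let $S=1$, $\lambda=3$ and $\mu=1$. Let $\xi_k=1$ if $4^j\le k<2\cdot4^j$ for some $j\ge0$, and $\xi_k=0$ otherwise. At least one third of the levels $1,\dots,k-1$ carry catastrophes. So a busy period reaches level $k$ with probability at most $(4/5)^{(k-1)/3}$. It then spends a mean time of at most $1/(\lambda-\mu)=1/2$ at that level. By (\ref{last}), $p_k(t)\le\frac32(4/5)^{(k-1)/3}$. Hence $\Delta_N\to0$ geometrically.

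Now let $K=4^j$ and $N=4K-1$, and let $\nu$ be the stationary law of $X_N^*$. The balance equations give $5\nu_k\ge3\nu_{k-1}$ for $1\le k\le N$, and $\nu_k=3\nu_{k-1}$ for $2K\le k\le N$. Thus $\nu_i\le(5/9)^{2K}\nu_N$ for all $i<2K$. It follows that $\Delta_N^*\to1$ along these values of $N$.

\medskip

{\bf 3. An overloaded queue with vanishing catastrophe rates.} Let $\lambda,\mu,\xi$ be bounded $1$-periodic functions with means $\bar\lambda,\bar\mu,\bar\xi$, and let $\xi_k(t)=\xi(t)/k$. Suppose that
$$
\kappa=\bar\lambda-S\bar\mu>0,\qquad\gamma=\bar\xi/\kappa>1.
$$
Here $\inf_k\xi_k=0$ and the servers are overloaded, so neither Corollaries 2 and 3 of \cite{zkk14} nor Theorem 3 of \cite{z16} apply. We show that $\eps_n\asymp n^{1-\gamma}$. Theorem \ref{t3} then gives the exact order
$$
\Delta_N\asymp N^{1-\gamma}.
$$
In this example the constants $C$ may depend on the rates.

Let $Z(\tau)$ be the length at time $r+\tau$ of the queue without catastrophes, started from $1$ at time $r$. Then $Z(\tau)=\kappa\tau+M(\tau)+I(\tau)+O(1)$, where $M$ is the centred increment of $W$ and $I$ counts the wasted signals. A busy period of $X$ starting at $r$ lasts longer than $T$ with probability
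\begin{equation}\label{surv}
E\{e^{-U};\ Z>0\mbox{ on }[0,T]\},\qquad U=\int_0^T\frac{\xi(r+\tau)}{Z(\tau)}\,d\tau.
\end{equation}
Let $T\ge\tau_0\ge1$. On $[\tau_0,T]$ use the inequality $1/Z\ge1/(\kappa\tau)-(Z-\kappa\tau)/(\kappa\tau)^2$. It gives
$$
U\ge\gamma\log(T/\tau_0)-C-\frac{CI(T)}{\tau_0}-\int_0^T\varphi\,dM,
$$
with a deterministic function $0\le\varphi(\tau)\le C/(1+\tau)$. The exponential formula for Poisson integrals bounds $E\exp(2\int\varphi\,dM)$ uniformly in $r$ and $T$. Fix $\tau_0$ with $2C/\tau_0<a$. By (\ref{waste}) and the Cauchy--Schwarz inequality, (\ref{surv}) is $O(T^{-\gamma})$. For large $C$, the probability of more than $n$ arrivals in time $n/C$ is exponentially small in $n$. Integrating over the ages $T>n/C$ in (\ref{last}), we obtain $\eps_n=O(n^{1-\gamma})$. In particular, $c>0$.

Conversely, with probability bounded below uniformly in $r$,
$$
Z(\tau)\ge\max\bigl(1,\ \kappa\tau-C(1+\tau^{2/3})\bigr)\quad\mbox{for all }\tau\ge0.
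$$
To see this, require no signals and sufficiently many arrivals in the first period, and then apply Kolmogorov's inequality to $M$ on dyadic intervals. On this event $U\le\gamma\log T+C$ for $T\ge1$, and $Z(T)>n$ for $T\ge Cn$. Now (\ref{last}) gives $\eps_n\ge n^{1-\gamma}/C$.

\medskip

{\bf 4. Many servers.} In the example of \cite{zkk14}, $S=10^{12}$, $\lambda(t)=1+\sin2\pi t$ and $\mu(t)=3+2\cos2\pi t$. The level $120$ was used there to reach accuracy $10^{-6}$ on $[6,7]$. For such a large $S$ it is better to apply Theorem \ref{t1} directly.

Whatever the catastrophe rates, $X$ can be coupled to stay below the stationary $M|M|S$ queue with arrival rate $2$ and service rate $1$. The law $\pi$ of that queue satisfies $1/8<\pi_0<1/7$ and $\pi_k=\pi_02^k/k!$ for $k\le S$. For these $k\ge1$ its mean passage time from $k$ to $k-1$ is $\sum_{j\ge k}\pi_j/(k\pi_k)\le8/k$. So its mean passage time from $21$ to $0$ is less than $30$, while it jumps from $20$ to $21$ at rate $2\pi_{20}$. Therefore
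$$
c>1/8,\qquad\delta_{20}\le60\pi_{20}<4\cdot10^{-12},\qquad\bar\eps_{20}<10^{-12}.
$$
By (\ref{gen}), $\Delta_{20}<3\cdot10^{-9}$ and $\bar\Delta_{20}<10^{-6}$. Thus the level $20$ suffices on the whole half-line.

\end{document}
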